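# ON SECOND-ORDER STATIONARY POINT CONVERGENCE OF PPO-CLIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stationary point guarantee of Jin, Li and Wang for PPO-Clip needs smooth action probabilities but no bound on the score function. We study whether it can be raised to second order. Consider finite MDPs with analytic, Fisher-non-degenerate policies, random initialization and dithered Monte-Carlo advantages. Among vanishing, non-summable step sizes for which $n\epsilon_n$ has a limit in $[0,\infty]$, PPO-Clip almost surely avoids strict saddles on every such instance if and only if the limit is zero. With those step sizes, bounded iterates have no polynomial convergence rate on any non-constant objective. We also prove a finite-time lower bound for all deterministic step sizes whose sum over a batch is below a constant multiple of the clip range. On an instance with two parameters and strictly positive probabilities, reaching an $\eta$-approximate second-order stationary point takes $\exp(\Omega(1/\eta))$ samples, with probability at least $0.9$, from every start in a fixed box.

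## 1 INTRODUCTION

Proximal policy optimization with a clipped surrogate (PPO-Clip) is a standard method in reinforcement learning (Schulman et al., 2017). Jin, Li and Wang (2024) analyzed it when the probabilities $\pi_\theta(a|s)$ are smooth in $\theta$. Their condition allows an unbounded score $\nabla\ln\pi_\theta$, and even allows probabilities to vanish at finite parameters. They obtained convergence to stationarity and asked for the optimality of the limit points to be characterized.

The first improvement one would expect is that the limit is not a strict saddle. With a bounded score and non-degenerate noise, policy gradient methods find approximate second-order stationary points with polynomially many samples (Zhang et al., 2020; Yang et al., 2021; Mu & Klabjan, 2024). Smoothness of the probabilities already bounds the variance of the score, so one might hope that the bound on the score is again dispensable.

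We show that it is not, and determine which regular step sizes compensate for its absence.

- If $\liminf n\epsilon_n>0$, there is an analytic policy with constant Fisher information on which PPO-Clip converges to a global *minimum* of the value with positive probability (Theorem 3.1).
- If $n\epsilon_n\to0$ and $\sum\epsilon_n=\infty$, strict saddles are avoided almost surely for every analytic, Fisher-non-degenerate policy in every finite MDP, given random initialization and dithered Monte-Carlo advantages. Bounded iterates then have no polynomial rate unless the objective is constant (Theorem 3.2).
- For step sizes below a constant multiple of the clip range, tuning to the horizon, enlarging the batch and requiring positive probabilities do not restore a polynomial bound. The sample complexity is $\exp(\Omega(1/\eta))$ (Theorem 3.3).

The main difficulty is in the second result. A rarely drawn action causes a large update, which can fold the parameter space and send the iterate to a region where that action, or another one, is rarer still. Our key lemma shows that the iterates nevertheless visit small sets as if their density grew only exponentially in the accumulated step size.

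## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESS

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite discounted MDP with initial state $s_0$, and let $\pi_\theta$, $\theta\in\mathbb R^d$, be a policy. Write $A_\theta$ for the advantage function and $d_\theta$ for the normalized discounted state occupancy, and put $\nu_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$. We maximize the normalized value $V(\theta)=(1-\gamma)V^{\pi_\theta}(s_0)$. With one state, $V$ is the mean reward and $A_\theta(a)=r(a)-V(\theta)$.

A *strict saddle* is a point with $\nabla V=0$ and $\lambda_{\max}(\nabla^2V)>0$. A point is *$(\eta_1,\eta_2)$-stationary* if $\|\nabla V\|\le\eta_1$ and $\lambda_{\max}(\nabla^2V)\le\eta_2$. The usual $\eta$-approximate second-order stationarity is the case $(\eta,O(\sqrt\eta))$.

### 2.2 POLICY GRADIENT

The gradient and the Fisher information are
$$\nabla V(\theta)=\mathbb E_{\nu_\theta}[A_\theta\nabla\ln\pi_\theta],\qquad \mathcal I(\theta)=\mathbb E_{\nu_\theta}[\nabla\ln\pi_\theta\nabla\ln\pi_\theta^\top].$$

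Classical saddle avoidance theorems bound the first absolute moment of the noise from below (Pemantle, 1990; Brandière & Duflo, 1996; Mertikopoulos et al., 2020). Raimond & Tarrès (2023) instead combine a variance lower bound with a bounded moment of order above two. Both conditions can fail here, because the variance may be carried by actions of vanishing probability. Qiu et al. (2026) develop a pathwise alternative to excitation conditions, with an application to random reshuffling.

The closest earlier work is that of Lamberton, Pagès and Tarrès (2004). They showed that the one-dimensional two-armed bandit algorithm can stop drawing the better arm, and located the transition at steps of order $1/n$. This mechanism is called committal behavior in policy optimization (Chung et al., 2021; Mei et al., 2021). Theorem 3.1 adapts it to a trap around which the gradient variance stays bounded below. Theorem 3.2 is a converse for general analytic policies in any dimension.

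The idea of steering iterates toward a saddle through a long contracting region, used in Theorem 3.3, comes from Du et al. (2017). Their bound concerns noiseless gradient descent and is exponential in the dimension. Ours holds in dimension two with non-degenerate noise.

### 2.3 PROXIMAL POLICY OPTIMIZATION WITH CLIPPED SURROGATE OBJECTIVE

Let $q=\pi_\theta(a|s)/\pi_{\theta_{\rm old}}(a|s)$, let $\delta_0\in(0,1)$ be the clip range, and let $\tilde A$ be an advantage estimate. Following Jin et al. (2024), we use the surrogate $\min\{q,\operatorname{clip}(q)\}\tilde A$. Remark 3.1 treats the form $\min\{q\tilde A,\operatorname{clip}(q)\tilde A\}$ of Schulman et al. (2017). Later first-order analyses cover reshuffled minibatches under a bounded score (Döring et al., 2026) and learned critics (Su et al., 2026).

## 3 SETTING AND RESULTS

### 3.1 FORMULATION

Fix $T\ge2$ and a batch size $B\ge1$. Let $\mathcal F_n$ be the history before iteration $n$. Given $\mathcal F_n$, the algorithm draws i.i.d. triples $(s_i,a_i,\tilde A_i)$, $i\le B$, with $(s_i,a_i)\sim\nu_{\theta_n}$. Write $\pi_i(\theta)=\pi_\theta(a_i|s_i)$.

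**PPO-Clip:**
$$z_1=\theta_n,\qquad z_{k+1}=z_k+\frac{\epsilon_{n,k}}B\sum_{i=1}^B\chi_{k,i}\tilde A_i\frac{\nabla\pi_i(z_k)}{\pi_i(\theta_n)}\quad(k<T),\qquad\theta_{n+1}=z_T.\tag{1}$$

Here $\chi_{k,i}=1$ if $\pi_i(z_k)/\pi_i(\theta_n)<1+\delta_0$, and $\chi_{k,i}=0$ otherwise. The case $T=2$ is policy gradient. Step sizes are positive and deterministic, and we put
$$\epsilon_n=\sum_{k<T}\epsilon_{n,k},\qquad\Gamma_n=\sum_{j<n}\epsilon_j.$$

### 3.2 ASSUMPTIONS

The first assumption is the unbiased case of the setting of Jin et al. (2024).

**Assumption 3.1.** *Each $\pi_\theta(a|s)$ has an $L$-Lipschitz gradient. The estimates satisfy $|\tilde A_i|\le R$ and $\mathbb E[\tilde A_i\mid\mathcal F_n,s_i,a_i]=A_{\theta_n}(s_i,a_i)$.*

The next assumption still allows probabilities to vanish.

**Assumption 3.2.** *Each $\pi_\theta(a|s)$ is real analytic on $\mathbb R^d$. For some $\mu>0$, $\mathcal I(\theta)\succeq\mu I$ for almost every $\theta$.*

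For the positive result we also specify the sampling.

**Assumption 3.3.** *The initial point $\theta_1$ has a density. Each sample comes from a record $\omega$ in a finite set $\Omega$, drawn with a probability that is real analytic in $\theta$. The record determines the pair $(s,a)$ and a number $\hat A_\omega$. The estimate is $\tilde A=\hat A_\omega+\sigma u$, where $\sigma>0$ is fixed and $u$ is independent and uniform on $[-1,1]$.*

Monte-Carlo estimation has this form. Run one rollout from $(s,a)$ and one from $s$, stopping each at an independent time $h$ with probability $(1-\gamma)\gamma^h$. If they stop at $(s',a')$ and $(s'',a'')$, take
$$\omega=(s,a,s',a',s'',a''),\qquad \hat A_\omega=\frac{r(s',a')-r(s'',a'')}{1-\gamma}.$$
This estimate is bounded and unbiased, and the record probabilities are analytic whenever the policy is. The dither $\sigma$ can be arbitrarily small.

**Assumption 3.4.** *$\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$.*

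### 3.3 RESULTS

For a closed ball $K$, let $E_K$ be the event that $\theta_n\in K$ for all large $n$.

**Lemma 3.1.** *Suppose Assumptions 3.1–3.4 hold and $\epsilon_n=O(1/n)$. For every closed ball $K$ there is $C_K>0$, independent of the step sizes, with the following property. If Borel sets $S_n\subset K$ and numbers $b_n\ge0$ satisfy*
$$\sum_nb_ne^{C_K\Gamma_n}\operatorname{vol}(S_n)<\infty,$$
*then $\sum_nb_n\mathbf 1\{\theta_n\in S_n\}<\infty$ almost surely on $E_K$.*

The full proof is in Appendix A.2. It has three steps, in which $p$ denotes the probability of the records drawn in an iteration.

**Step 1**: When $p\gg\epsilon_n$, nothing is clipped and the update is injective. It changes volume and batch probability by factors $1+O(\epsilon_n/p)$. Averaging over batches cancels the factor $1/p$.

**Step 2**: When $p\lesssim\epsilon_n$, the update can fold. Apart from batches so rare that they occur finitely often, analyticity bounds the number of folds. The dither bounds the expected logarithmic loss of volume by $O(1+\ln(1+\epsilon_n/p))$, and multiplying by $p$ again gives $O(\epsilon_n)$.

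**Step 3**: We record these losses as weights along the trajectory. The weighted law of $\theta_n$ has density $e^{O(\Gamma_n)}$, and the total weight is almost surely at least $e^{-O(\Gamma_n)}$.

The lemma is informative when $e^{C_K\Gamma_n}$ is a small power of $n$. Our first theorem shows what happens otherwise. For $\Lambda>0$, take one state and three actions with
$$\pi_\theta=\left(\tfrac12\sin^2\theta,\ \tfrac12\cos^2\theta,\ \tfrac12\right),\qquad r=(2\Lambda,\Lambda,-\Lambda).\tag{2}$$
Then $L=1$, $\mathcal I(\theta)=2$ almost everywhere, and $V(\theta)=\frac\Lambda2\sin^2\theta$. The origin is a strict saddle and a global minimum.

**Theorem 3.1.** *On instance (2), suppose Assumptions 3.1 and 3.4 hold and $\sum_ne^{-\Lambda\Gamma_n}<\infty$. Then there is a constant $C$ such that*
$$\mathbb P(\theta_n\to0\mid\theta_1)\ge1-C\theta_1^2.$$

*Proof.* Constants may depend on $\Lambda,R,B,\delta_0$ and the step sizes. Let $\theta=\theta_n$ satisfy $|\theta|\le\varrho$, where $\varrho\le1$ is small. If the batch does not contain action 1, then
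$$z_{k+1}=z_k-\frac{\epsilon_{n,k}}B\sum_{i:a_i=2}\chi_{k,i}\tilde A_i\frac{\sin2z_k}{\cos^2\theta}.$$
Thus $|z_k-\theta|\le C\epsilon_n|\theta|$, and for small $\varrho$ all ratios lie in $(1-\delta_0,1+\delta_0)$. It follows that
$$\theta_{n+1}=\theta\big(1+\epsilon_nm+O(\epsilon_n^2+\epsilon_n\theta^2)\big),\qquad m=-\frac2B\sum_{i:a_i=2}\tilde A_i.$$
The variable $m$ is defined for every batch, is bounded, and has mean $-A_\theta(2)\cos^2\theta=-\Lambda+O(\theta^2)$. Hence
$$\mathbb E[\theta_{n+1}^2\mathbf 1\{\text{action 1 is not drawn}\}\mid\mathcal F_n]\le\theta^2\big(1-2\Lambda\epsilon_n+C\epsilon_n(\epsilon_n+\varrho^2)\big),$$
with $C$ independent of $\varrho$. For small $\varrho$ and all large $n$, the last factor is at most $e^{-\Lambda\epsilon_n}$.

Let $I_n$ indicate that, for every $j<n$, $|\theta_j|\le\varrho$ and batch $j$ omits action 1. Iterating gives $\mathbb E[\theta_n^2I_n]\le C\theta_1^2e^{-\Lambda\Gamma_n}$ for fixed $\theta_1$. Also,
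$$\mathbb P(I_n=1,I_{n+1}=0)\le(\varrho^{-2}+B)\,\mathbb E[\theta_n^2I_n].$$
Summing over $n$ shows that all $I_n$ equal one with probability at least $1-C\theta_1^2$. Since $\sum_n\theta_n^2I_n<\infty$ almost surely, $\theta_n\to0$ on that event. $\square$

If $\epsilon_n\asymp n^{-\alpha}$ with $0<\alpha<1$, every $\Lambda>0$ works. If $\epsilon_n\ge\rho/n$ eventually, $\Lambda=2/\rho$ works. Smaller steps admit no such example.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.4 hold and $n\epsilon_n\to0$.*

*(a) The probability that $\theta_n$ converges to a strict saddle is zero.*

*(b) If $V$ is not constant, then almost surely on $\{\sup_n\|\theta_n\|<\infty\}$,*
$$\limsup_{n\to\infty}n^t\|\nabla V(\theta_n)\|=\infty\quad\text{for every }t>0.$$

The proof is in Appendix A.3. The saddles need not be isolated. Combining part (a) with Theorem 3.1 under a Gaussian initialization gives the threshold.

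**Corollary 3.1.** *Fix $T,B,\delta_0$ and step sizes satisfying Assumption 3.4, with $n\epsilon_n\to\rho\in[0,\infty]$. PPO-Clip almost surely does not converge to a strict saddle, on every instance satisfying Assumptions 3.1–3.3, if and only if $\rho=0$.*

Theorem 3.1 uses a vanishing probability and a start near the trap, and it concerns an infinite run. Part (a) of the next theorem removes all three features.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For each $\eta\in(0,c]$ there are a one-state MDP with 13 actions and rewards in $[-1,2]$, and two policy classes on $\mathbb R^2$. Both satisfy Assumption 3.2 with $\mu=c$, and their probabilities have derivatives of order at most three bounded by $1/c$.*

*Run (1) from any $\theta_1\in[-1,1]\times[-0.01,0.01]$, with any $T,B,\delta_0$, any estimates satisfying Assumption 3.1 with $R=10$, and any step sizes with $\epsilon_n\le c\delta_0$.*

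*(a) In the first class all probabilities are positive and $\mathcal I\succeq cI$ everywhere. If $NB\le e^{c/\eta}$, then with probability at least $0.9$ none of $\theta_1,\dots,\theta_N$ is $(c\eta,c)$-stationary.*

*(b) In the second class, suppose $\sum_ne^{-c\Gamma_n}<\infty$ and $\eta$ is small enough in terms of $B$ and the step sizes. Then with probability at least $0.9$ no $\theta_n$ is ever $(c\eta,c)$-stationary.*

The admissible estimates include exact advantages, and the Monte-Carlo estimate above when $\gamma\le1/2$ and $\sigma\le1$.

*Proof.* All constants $C$ in this proof are absolute, and $c$ is taken small enough.

**Step 1: the instance.** Write $\theta=(x,y)$ and set $\kappa=1/2000$, $\lambda=\kappa/4$ and $t=1/(80\eta)$. Put $\zeta=e^{-t}$ for the first class and $\zeta=0$ for the second. Define
$$f_1=\sin\eta x,\quad f_2=-\cos^2(\eta x)\sin^2y,\quad f_3=\sin x,\quad f_4=\cos x,\quad f_5=\cos y,$$
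$$g_\pm=\sin^2(y\pm\zeta)+\zeta^2,\qquad g=g_++g_-=1-\cos2\zeta\cos2y+2\zeta^2.$$

| Actions | Probability | Reward |
|---|---|---|
| $(j,\pm)$, $j=1,2$ | $(2\pm f_j)/24$ | $\pm1$ |
| $(j,\pm)$, $j=3,4,5$ | $(2\pm f_j)/24$ | $0$ |
| $b_0$ | $1/6-\kappa g$ | $1$ |
| $b_\pm$ | $\kappa g_\pm$ | $2$ |

Call $b_\pm$ *rare* and the other actions *common*. Common actions have probability at least $1/24$. The derivative bounds are immediate, and
$$V=\tfrac1{12}(f_1+f_2)+\tfrac16+\kappa g\le\tfrac12.$$

Every action adds a positive semidefinite term to $\mathcal I$. The pairs $j=3,4$ add at least $\frac1{36}e_xe_x^\top$, and the pair $j=5$ adds at least $\frac1{36}\sin^2y\,e_ye_y^\top$. The rare actions add a multiple of $e_ye_y^\top$ that is even and $\pi$-periodic in $y$. For $0\le y\le\pi/6$ and $v=y+\zeta>0$, this multiple is at least
$$\kappa\frac{(g_+')^2}{g_+}=\frac{4\kappa\cos^2v\,\sin^2v}{\sin^2v+\zeta^2}\ge\frac{2\kappa}5.$$
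So $\mathcal I\succeq cI$, except on $\{\sin y=0\}$ when $\zeta=0$.

**Step 2: the strip $|y|\le1/2$ has no $(\kappa\eta,\kappa)$-stationary point.** We have
$$\partial_xV=\frac\eta{12}\cos\eta x\,(1+2\sin\eta x\sin^2y),\qquad\partial_y^2V=\cos2y\left(4\kappa\cos2\zeta-\tfrac16\cos^2\eta x\right).$$
In the strip, $\cos^2\eta x\le6\kappa$ implies $\partial_y^2V>\kappa$. Otherwise $|\partial_xV|\ge\eta\sqrt{6\kappa}/24>\kappa\eta$.

**Step 3: one iteration.** Let $\theta_n=\theta=(x,y)$ with $|y|\le1$. Write $\theta_{n+1}=(x',y')$ and $\epsilon=\epsilon_n$, and let $y^{(k)}$ be the second coordinate of $z_k$. Expectations are conditional on $\mathcal F_n$. Only common actions move the first coordinate, and they move it by at most $10\epsilon$ in total.

An unclipped rare sample has $g_\pm(y^{(k)})\le2g_\pm(y)$. Since $|g_\pm'|\le2\sqrt{g_\pm}$, the absolute contributions of the rare samples sum to at most
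$$\Xi=\frac\epsilon B\sum_{\pm}\sum_{i:a_i=b_\pm}\frac{30}{\sqrt{g_\pm(y)}},\qquad\text{and}\qquad\mathbb E\,\Xi\le60\kappa\epsilon(|y|+2\zeta).$$

The probability of a common action $a$ is even in $y$. Hence $\partial_y\pi_\theta(a)=yh_a(\theta)$, where $h_a$ is bounded and Lipschitz with absolute constants. The quantity $D=\max_k|y^{(k)}-y|$ satisfies $D\le C\epsilon(|y|+D)+\Xi$, so
$$D\le C\epsilon|y|+2\Xi,\qquad\|z_k-\theta\|\le C(\epsilon+\Xi).$$
A common sample can be clipped only if $\|z_k-\theta\|\ge\delta_0/C$. Therefore
$$|\chi_{k,i}y^{(k)}h_{a_i}(z_k)-yh_{a_i}(\theta)|\le CD+\frac{C|y|\,\|z_k-\theta\|}{\delta_0}\le\frac{C(\epsilon|y|+\Xi)}{\delta_0}.$$

Let $m=B^{-1}\sum_{i\text{ common}}\tilde A_ih_{a_i}(\theta)/\pi_i(\theta)$. It is bounded, so $1+\epsilon m\ge0$. Summing the inner steps and using $\epsilon\le c\delta_0$ gives
$$|y'|\le|y|(1+\epsilon m+\lambda\epsilon)+2\Xi.$$
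In the mean of $m$, the baseline cancels within each pair of actions. Since $A_\theta(b_0)\ge1/2$ and $\sin(2y)/y\ge0.9$,
$$\mathbb Em=-\frac{\sin2y}y\left(\frac{\cos^2\eta x}{12}+2\kappa\cos2\zeta\,A_\theta(b_0)\right)\le-\frac{\cos^2\eta x}{14}-2\lambda.$$
When $|\eta x|\le1/4$, we have $\cos^2(\eta x)/14\ge120\kappa$. We obtain
$$\mathbb E|y'|\le(1-\lambda\epsilon)|y|+\zeta\epsilon\qquad\text{if }|\eta x|\le1/4,\tag{3}$$
$$\mathbb E\big[|y'|\mathbf 1\{\text{no rare sample}\}\big]\le(1-\lambda\epsilon)|y|\qquad\text{for all }x.\tag{4}$$

**Step 4: the whole run.** Write $\theta_n=(x_n,y_n)$ and let $n_1=\inf\{n:\Gamma_n>t\}\le\infty$. For $n<n_1$ we have $|\eta x_n|\le\eta(1+10t)\le1/4$. Let $\tau$ be the first iteration $n\ge n_1$ that draws a rare action, and put
$$M_n=e^{\lambda\Gamma_n}|y_n|\,\mathbf 1\{n\le\tau,\ |y_j|\le1\text{ for all }j<n\}.$$
By (3) and (4),
$$\mathbb E[M_{n+1}\mid\mathcal F_n]\le M_n+\zeta\epsilon_ne^{\lambda\Gamma_{n+1}}\mathbf 1\{n<n_1\}.$$
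The additive terms sum to at most $\zeta(t+1)e^{\lambda(t+1)}\le0.01$, and $M_1\le0.01$. The maximal inequality for non-negative supermartingales gives $\mathbb P(\sup_nM_n>1/2)\le0.04$.

Outside this event, induction gives $|y_n|\le\frac12e^{-\lambda\Gamma_n}$ for all $n\le\tau$. At such a point, each sample is rare with probability at most $e^{-2\lambda\Gamma_n}+\zeta^2$. So the probability that one of $\theta_1,\dots,\theta_N$ lies outside the strip is at most
$$0.04+B\sum_{n_1\le n<N}\big(e^{-2\lambda\Gamma_n}+\zeta^2\big).$$
In (a), $NB\le e^{\lambda t}$, so the second term is at most $2e^{-\lambda t}\le0.06$. In (b), take $N=\infty$. The second term is then the tail of a convergent series, and $n_1\to\infty$ as $\eta\to0$. Step 2 completes both parts. $\square$

**Remark 3.1.** Lemma 3.1 and Theorems 3.1 and 3.2 use only that $\chi_{k,i}\in\{0,1\}$, with value one when the ratio lies in $(1-\delta_0,1+\delta_0)$. They therefore hold for the surrogate of Schulman et al. (2017) as well. Theorem 3.3 also uses that rare samples are clipped above $1+\delta_0$. It holds for that surrogate whenever the estimates for $b_\pm$ are non-negative, as they are for exact advantages with dither $\sigma\le1$.

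## 4 CONCLUSION AND FUTURE WORKS

Smooth probabilities and non-degenerate Fisher information do not give PPO-Clip the second-order guarantees known under a bounded score. Under Assumptions 3.1–3.4, when $n\epsilon_n$ has a limit, saddle avoidance on all instances is equivalent to $\epsilon_n=o(1/n)$. Such steps rule out polynomial rates for bounded iterates on non-constant objectives. In finite time, steps below a constant multiple of the clip range can require exponentially many samples.

We do not claim that the exponent $1/\eta$ is optimal. It also remains open whether Theorem 3.2 holds without analyticity or without the dither, and what replaces Corollary 3.1 for irregular step sizes.

## A APPENDIX

Assumptions 3.1–3.4 hold throughout. Discard records whose probability is identically zero. For $w\in\Omega^B$, let $P_w(\theta)$ be the probability of drawing $w$. Then $P_w$ is analytic and not identically zero, $\sum_wP_w=1$, and $P_w\le\pi_i$ for each sample $i$ in $w$.

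Fix $w$, a pattern $\chi\in\{0,1\}^{(T-1)\times B}$ and a vector $\alpha$ in place of $(\tilde A_i)_i$. Then (1) defines a map $F=F_{w,\chi,\alpha}:\theta\mapsto z_T$ on $\{P_w>0\}$. We write $p=P_w(\theta)$, $\epsilon=\epsilon_n$ and $\beta=1/(4T)$.

Fix a closed ball $K$, and let $K'$ be the concentric ball whose radius is larger by one. Constants may depend on $K$, the instance, the estimator, $T$, $B$ and $\delta_0$. In A.1 and A.2 they do not depend on the step sizes.

### A.1 AUXILIARY LEMMAS

We use three classical facts.

**(F1)** If $f\ge0$ is $C^2$ on $\mathbb R^d$, then $\|\nabla f\|\le C\sqrt f$ on $K'$, and $\sqrt f$ is Lipschitz there. Indeed, if $M$ bounds the first two derivatives within distance one of $K'$, then $0\le f(\theta-\nabla f/M)\le f(\theta)-\|\nabla f\|^2/(2M)$. This is the local form of Lemma A.1 of Jin et al. (2024).

**(F2)** If $f\not\equiv0$ is real analytic on $\mathbb R^d$, then $\operatorname{vol}\{\theta\in K:|f(\theta)|\le t\}\le Ct^\iota$ for some $\iota>0$ and all $t>0$. Indeed, in suitable local coordinates, Weierstrass preparation writes $f$ as a unit times a monic polynomial in one coordinate. A monic polynomial of degree $j$ has modulus at most $t$ on a set of length at most $2jt^{1/j}$.

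**(F3)** If $Z\subset\mathbb R^j\times\mathbb R^l$ is bounded and semianalytic, the number of connected components of the fibre $\{x:(x,v)\in Z\}$ is bounded uniformly in $v$. This is Gabrielov's theorem (Bierstone & Milman, 1988, Theorem 3.14).

**Lemma A.1.** *Let $\epsilon$ be small enough, $\theta\in K$ and $p\ge\epsilon^{1+\beta}$. For every pattern, $z_k$ and $DF(\theta)$ extend holomorphically to $\{\alpha\in\mathbb C^B:\max_i|\alpha_i|<3R\}$, where*
$$\|z_k-\theta\|\le C\frac\epsilon{\sqrt p}\Big(1+\frac\epsilon p\Big)^T\le C'\epsilon^{1/8},\qquad\|DF(\theta)-I\|\le C\frac\epsilon p\Big(1+\frac\epsilon p\Big)^{2T}.$$

*Proof.* The $\pi_i$ extend holomorphically, with bounded second derivatives, to a fixed complex neighborhood of $K$. Put $D_k=\|z_k-\theta\|$. While $D_k$ is below a fixed radius, (F1) gives $\|\nabla\pi_i(z_k)\|\le C(\sqrt{\pi_i(\theta)}+D_k)$. Since $\pi_i(\theta)\ge p$,
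$$\sqrt p+D_{k+1}\le(1+C\epsilon/p)(\sqrt p+D_k).$$
This yields the first bound. It is $O(\epsilon^{1/2-\beta/2-\beta T})=O(\epsilon^{1/8})$, so by induction the iterates stay within the fixed radius.

For $J_k=D_\theta z_k$, differentiation gives
$$J_{k+1}-J_k=\frac{\epsilon_{n,k}}B\sum_i\chi_{k,i}\alpha_i\left(\frac{\nabla^2\pi_i(z_k)J_k}{\pi_i(\theta)}-\frac{\nabla\pi_i(z_k)\nabla\pi_i(\theta)^\top}{\pi_i(\theta)^2}\right).$$
The norm is at most $C(\epsilon/p)(\|J_k\|+1+D_k/\sqrt p)$, and $1+D_k/\sqrt p\le C(1+\epsilon/p)^T$. Iterating from $J_1=I$ gives the second bound. $\square$

The next lemma is a form of Cartan's classical estimate.

**Lemma A.2.** *Let $h$ be holomorphic on $\{\max_i|\alpha_i|<3R\}$, with $h(0)=1$ and $|h|\le M$. Then*
$$\int_{[-R,R]^B}\ln^2(M/|h|)\,d\alpha\le C\ln^2M.$$

*Proof.* First let $f$ be holomorphic near the closed unit disc, with $|f|\le1$ and $f(0)\ne0$. Factor $f=f_0\prod_jb_j$, where $b_j(z)=(z-v_j)/(1-\bar v_jz)$ runs over the finitely many zeros in the open disc. Then $f_0$ has no zeros there and $|f_0|\le1$.

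Each function $\phi$ among $-\ln|f_0|$ and the $-\ln|b_j|$ is non-negative and satisfies $\|\phi\|_{L^2[-1/2,1/2]}\le C\phi(0)$. If $\phi$ is harmonic on $|z|<3/4$, this is Harnack's inequality. Otherwise $\phi=-\ln|b_j|$ with $|v_j|<3/4$, and it follows from $\phi(x)\le\ln(2/|x-v_j|)$ and $\phi(0)\ge\ln(4/3)$.

Minkowski's inequality now gives $\int_{-1/2}^{1/2}\ln^2|f|\le C\ln^2|f(0)|$, which is trivial when $f(0)=0$. Rescale by $2R$ and apply this to $h/M$ in each variable in turn. $\square$

**Lemma A.3.** *There is $N_0$ with the following property. For all $w,\chi$, all $\alpha\in[-R,R]^B$, all inner step sizes in $[0,1]$ and all $\theta'$, at most $N_0$ points $\theta\in K$ satisfy*
$$P_w(\theta)>0,\quad z_1,\dots,z_T\in K',\quad F(\theta)=\theta',\quad\det DF(\theta)\ne0.$$

*Proof.* Fix $w,\chi$ and an open ball containing $K'$. Consider the tuples $(z_1,\dots,z_T,\alpha,(\epsilon_{n,k})_k)$ with parameters in the stated ranges, with all $z_k$ in that ball and $P_w(z_1)>0$, that satisfy (1). Clearing denominators shows that they form a bounded semianalytic set. By the inverse function theorem, each point counted gives an isolated point of the fibre over $(z_T,\alpha,(\epsilon_{n,k})_k)$. Apply (F3). $\square$

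**Lemma A.4.** *Every $\theta_n$ has a density.*

*Proof.* Fix $w,\chi$ and $\theta$ with $P_w(\theta)>0$. The function $\alpha\mapsto\det DF(\theta)$ is analytic on $\mathbb R^B$ and equals one at zero, so it is nonzero almost everywhere. By Fubini's theorem, for almost every $\alpha$ the map $F$ is a local diffeomorphism at almost every $\theta$. Preimages of null sets are then null. Given $w$, the vector $(\tilde A_i)_i$ has a density that does not depend on $\theta_n$. There are finitely many $w$ and $\chi$, so the claim follows by induction. $\square$

### A.2 PROOF OF LEMMA 3.1

Let $n$ be large and $\theta_n=\theta\in K$. For a large constant $C_0\ge4$, call the batch

- *regular* if $p\ge C_0\epsilon$;
- *singular* if $\epsilon^{1+\beta}\le p<C_0\epsilon$;
- *exceptional* if $p<\epsilon^{1+\beta}$.

An exceptional batch has probability at most $|\Omega|^B\epsilon_n^{1+\beta}$. This is summable, so almost surely only finitely many occur. We define weights $W_n\in(0,1]$, taking $W_n=1$ if $\theta_n\notin K$ or the batch is exceptional. Below, $f\ge0$ is a Borel function.

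**Step 1: regular batches.** For $p\ge\epsilon$, Lemma A.1 and (F1) give, with $C$ independent of $C_0$,
$$\|z_k-\theta\|\le\frac{C\epsilon}{\sqrt p},\qquad\|DF-I\|\le\frac{C\epsilon}p,\qquad\left|\sqrt{\frac{P_w(z_k)}p}-1\right|+\left|\sqrt{\frac{\pi_i(z_k)}{\pi_i(\theta)}}-1\right|\le\frac{C\epsilon}p.\tag{5}$$
For large $C_0$, all ratios of a regular batch lie in $(1-\delta_0,1+\delta_0)$, so $\chi\equiv1$.

This map $F$ is injective on $K_w=\{\theta\in K:P_w(\theta)\ge C_0\epsilon\}$. Indeed, two points of $K_w$ with the same image are within $2C\sqrt{\epsilon/C_0}$ of each other. For large $C_0$, (F1) gives $P_w\ge C_0\epsilon/4$ on the segment joining them. Then $\|DF-I\|\le1/2$ on the segment, so the points coincide.

Set $W_n=\exp(-C_1\epsilon/p)$. By (5), for large $C_1$,
$$P_w(\theta)W_n\le P_w(F(\theta))\,|\det DF(\theta)|.$$
A change of variables gives, for every value of the dither,
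$$\sum_w\int_{K_w}P_w(\theta)W_nf(F(\theta))\,d\theta\le\sum_w\int P_wf=\int f.\tag{6}$$
Let $X_n=-\ln W_n$. A regular $w$ contributes $C_1\epsilon$ to $\mathbb E[X_n\mid\mathcal F_n]$ and $C_1^2\epsilon^2/p\le C\epsilon$ to $\mathbb E[X_n^2\mid\mathcal F_n]$.

**Step 2: singular batches.** Set $W_n=\min\{1,|\det DF(\theta)|\}$, using the realized pattern. By Lemma A.1 all $z_k$ lie in $K'$. For each $w$, $\chi$ and dither, the area formula and Lemma A.3 give
$$\int_{\{\theta\in K:\ w\text{ singular}\}}P_w(\theta)\,|\det DF(\theta)|\,f(F(\theta))\,d\theta\le C_0\epsilon N_0\int f.$$
Summing over $w,\chi$ and adding (6) yields
$$\int_K\mathbb E\big[W_nf(\theta_{n+1})\mathbf 1\{\text{not exceptional}\}\mid\theta_n=\theta\big]\,d\theta\le(1+C\epsilon_n)\int f.\tag{7}$$

To bound the moments of $X_n$, fix $\theta$ and a singular $w$. For each pattern, $h_\chi(\alpha)=\det DF_{w,\chi,\alpha}(\theta)$ satisfies the hypotheses of Lemma A.2 with $M=C(1+\epsilon/p)^{(2T+1)d}$. Also $X_n\le\sum_\chi\ln(M/|h_\chi|)$, and the estimates have density at most $(2\sigma)^{-B}$ on $[-R,R]^B$. So $w$ contributes at most
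$$Cp\big(1+\ln^2(1+\epsilon/p)\big)\le C(p+\epsilon)\le C\epsilon$$
to $\mathbb E[X_n+X_n^2\mid\mathcal F_n]$. In particular, $W_n>0$ almost surely. Together with Step 1,
$$\mathbb E[X_n+X_n^2\mid\mathcal F_n]\le C\epsilon_n.\tag{8}$$

**Step 3: removing the weights.** Fix one constant $C$ for (7) and (8), a large index $m$, and $H>0$. Since $\sum_j\epsilon_j/\Gamma_{j+1}^2<\infty$, the martingale
$$\sum_{j\ge m}\frac{X_j-\mathbb E[X_j\mid\mathcal F_j]}{\Gamma_{j+1}}$$
converges almost surely. Kronecker's lemma and (8) give
$$W_m\cdots W_{n-1}\ge e^{-(C+1)\Gamma_n}\quad\text{for all large }n,\ \text{almost surely}.\tag{9}$$

Let $q_m$ be the density of $\theta_m$ from Lemma A.4. Let $G_n$ be the event that $q_m(\theta_m)\le H$ and that, for $m\le j<n$, $\theta_j\in K$ and batch $j$ is not exceptional. Induction with (7) gives
$$\mathbb E[\mathbf 1_{G_n}W_m\cdots W_{n-1}f(\theta_n)]\le He^{C\Gamma_n}\int f.$$
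Take $C_K=2C+1$. The hypothesis on $b_n$ and $S_n$ then shows that
$$\sum_{n\ge m}b_ne^{(C+1)\Gamma_n}\mathbf 1_{G_n}W_m\cdots W_{n-1}\mathbf 1\{\theta_n\in S_n\}$$
has finite expectation. By (9), $\sum_nb_n\mathbf 1\{\theta_n\in S_n\}<\infty$ almost surely on $\bigcap_nG_n$. These events, over integers $m$ and $H$, cover $E_K$ up to a null set. $\square$

### A.3 PROOF OF THEOREM 3.2

Since $n\epsilon_n\to0$, we have $e^{C_K\Gamma_n}=n^{o(1)}$ for every $K$.

**Part (b).** Apply Lemma 3.1 with $b_n=1/n$ and $S_n=\{\theta\in K:\|\nabla V(\theta)\|^2\le n^{-t}\}$. Its hypothesis follows from (F2). As $\sum1/n=\infty$, we get $\|\nabla V(\theta_n)\|>n^{-t/2}$ infinitely often, almost surely on $E_K$. Taking countably many $K$ and $t$ proves the claim.

**Part (a).** The use of a center-stable manifold and of Lévy's zero-one law is standard for such results; see Brandière & Duflo (1996) and Raimond & Tarrès (2023). Lemma 3.1 replaces their noise hypotheses.

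**Step 1: local coordinates.** Let $\theta^*$ be a strict saddle. Write $\theta-\theta^*=(x,y)$, where $y$ is the component in the positive eigenspace of $\nabla^2V(\theta^*)$. The center-stable manifold theorem (Kelley, 1967) gives a $C^2$ map $\psi$, with $\psi(0)=0$ and $D\psi(0)=0$, such that $\nabla V$ is tangent to the graph $y=\psi(x)$ near $\theta^*$.

Put $U(\theta)=y-\psi(x)$. The $C^1$ map $DU\,\nabla V$ vanishes on the graph, and its $y$-derivative at $\theta^*$ is positive definite. Integrating in $y$ shows that on a small closed ball $K$ centered at $\theta^*$,
$$\langle U,DU\,\nabla V\rangle\ge c\|U\|^2.\tag{10}$$
Let $E$ be the event that $\theta_n$ converges to a stationary point in the interior of $K$. Then $E\subset E_K$, and (10) gives $U(\theta_n)\to0$ on $E$. Countably many such interiors cover all strict saddles, so it suffices to prove $\mathbb P(E)=0$.

**Step 2: small probabilities are rarely encountered.** Let $S_n=\{\theta\in K:\min_wP_w(\theta)\le n^{-1/4}\}$. By (F2), $\operatorname{vol}(S_n)\le Cn^{-3\iota}$ for some $\iota\in(0,1/8]$. Lemma 3.1 gives
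$$\sum_nn^{\iota-1}\mathbf 1\{\theta_n\in S_n\}<\infty\quad\text{almost surely on }E.\tag{11}$$
For large $n$ and $\theta_n\in K$, a non-regular batch has conditional probability at most $C\epsilon_n\mathbf 1\{\theta_n\in S_n\}$. By the conditional Borel–Cantelli lemma, almost surely on $E$ all late batches are regular.

For $\theta_n\in K$ define
$$Y_n=U(\theta_n),\qquad\Delta_n=\frac{\epsilon_n}B\,DU(\theta_n)\sum_i\tilde A_i\nabla\ln\pi_i(\theta_n),\qquad e_n=\epsilon_n^2p^{-3/2}\mathbf 1\{\text{regular}\},$$
and set all three to zero otherwise. By (1), (5) and Taylor's theorem, eventually on $E$,
$$\|Y_{n+1}-Y_n-\Delta_n\|\le Ce_n.\tag{12}$$
Moreover, $\mathbb E[e_n\mid\mathcal F_n]\le Cn^{-15/8}+Cn^{-3/2}\mathbf 1\{\theta_n\in S_n\}$. A non-negative adapted series converges almost surely where the series of its conditional means does. So (11) gives $\sum_nn^{1/2+\iota}e_n<\infty$ on $E$.

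Put $a_n^2=\sum_{j\ge n}\epsilon_j^2$. The set $\mathcal N=\{n:a_n\ge n^{-(1+\iota)/2}\}$ is infinite. Otherwise $\sum_{n\le j<2n}\epsilon_j\le\sqrt n\,a_n\le n^{-\iota/2}$ for all large $n$, contradicting $\sum\epsilon_j=\infty$. Along $\mathcal N$, almost surely on $E$,
$$\sum_{j\ge n}e_j=o(a_n),\qquad\sum_{j\ge n}\epsilon_j^2\mathbf 1\{\theta_j\in S_j\}=o(a_n^2).\tag{13}$$

**Step 3: the noise.** By (F1), $\mathbb E[\|\Delta_j\|^2\mid\mathcal F_j]\le C\epsilon_j^2$. If $\theta_j\in K$, then $\mathbb E[\Delta_j\mid\mathcal F_j]=\epsilon_jDU(\theta_j)\nabla V(\theta_j)$.

Each row of $DU=(-D\psi,I)$ has norm at least one. By Lemma A.4, $\mathcal I(\theta_j)\succeq\mu I$ almost surely. The variance of the dither alone therefore gives
$$\mathbb E[\|\Delta_j\|^2\mid\mathcal F_j]\ge\frac{\sigma^2\mu}{3B}\epsilon_j^2\qquad\text{if }\theta_j\in K.$$
Finally, for large $n\in\mathcal N$, $j\ge n$ and $\theta_j\in K\setminus S_j$,
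$$\|\Delta_j\|\le C\epsilon_jj^{1/8}\le Cn^{-7/8}\le a_n.$$

**Step 4: a convex test function.** Fix a large $n\in\mathcal N$, and put $a=a_n$ and $\Phi(y)=\sqrt{\|y\|^2+a^2}-a$. This function is convex and 1-Lipschitz, and its Hessian is at least $I/(12a)$ on $\{\|y\|\le2a\}$. Hence $\Phi(Y_j+\Delta_j)\ge\Phi(Y_j)+Z_j$, where
$$Z_j=\langle\nabla\Phi(Y_j),\Delta_j\rangle+\frac{\|\Delta_j\|^2}{24a}\mathbf 1\{\|Y_j\|\le a,\ \|\Delta_j\|\le a\}.$$
We have $|Z_j|\le2\|\Delta_j\|$. By (10) and Step 3, $\bar Z_j=\mathbb E[Z_j\mid\mathcal F_j]$ satisfies, for $j\ge n$,
$$\bar Z_j\ge\frac{c\,\epsilon_j^2}a\mathbf 1\{\theta_j\in K\setminus S_j,\ \|Y_j\|\le a\}\ge0.\tag{14}$$

For $l\ge n$ put $M_l=\sum_{j\ge l}(Z_j-\bar Z_j)$, and put $M_\infty=0$. These series converge almost surely and in $L^2$. Let $\tau=\inf\{j\ge n:\|Y_j\|>a\}$. Since $\{\tau\le j\}\in\mathcal F_j$, the variable $Q_n=-(M_n+M_\tau)/a$ satisfies
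$$\mathbb E[Q_n\mid\mathcal F_n]=0,\qquad\mathbb EQ_n^2\le C.\tag{15}$$

On $E$ we have $\Phi(Y_j)\to0$. Summing the increments of $\Phi$ and using (12) and (13) gives, uniformly in $l\ge n$,
$$-M_l\ge\Phi(Y_l)+\sum_{j\ge l}\bar Z_j-o(a).$$
In particular, $-M_n\ge-o(a)$. If $\tau=\infty$, (13) and (14) give $-M_n\ge ca-o(a)$. If $\tau<\infty$, then $-M_\tau\ge(\sqrt2-1)a-o(a)$. So there is a constant $c'>0$ such that $\liminf_{n\in\mathcal N}Q_n\ge c'$ almost surely on $E$.

By (15) the $Q_n$ are uniformly integrable, so Fatou's lemma gives
$$\liminf_{n\in\mathcal N}\mathbb E[Q_n\mathbf 1_E]\ge c'\,\mathbb P(E).$$
On the other hand, (15) and Lévy's zero-one law give
$$|\mathbb E[Q_n\mathbf 1_E]|=\big|\mathbb E\big[Q_n\big(\mathbf 1_E-\mathbb P(E\mid\mathcal F_n)\big)\big]\big|\le C\,\|\mathbf 1_E-\mathbb P(E\mid\mathcal F_n)\|_{L^2}\to0.$$
Therefore $\mathbb P(E)=0$. $\square$
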